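# Horizon-Free and Variance-Dependent Planning for Latent Markov Decision Processes with Switching Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in latent Markov decision processes (LMDPs) whose hidden context may change during an episode. Every finite partially observable MDP has this form. With $M$ contexts and horizon $H$, belief discretization finds an $\varepsilon$-optimal policy in time $(H/\varepsilon)^{O(M)}$, up to a polynomial in the model size. We reduce this to $(Mk\log H/\varepsilon)^{O(M)}$, where $k$ is the expected number of context switches under an optimal policy. No observability, separation or mixing assumption is needed.

It follows that undiscounted infinite-horizon planning, which is undecidable in general, has a fully polynomial approximation scheme when $M$ is fixed and the number of switches is bounded. Under a positivity condition, we further replace $k$ by the product of a switching parameter and the variance proxy of the return. Under the Exponential Time Hypothesis, the factor $k^{\Omega(M)}$ is necessary even at constant accuracy. The planner also gives a nearly horizon-free learning algorithm for contexts revealed in hindsight that calls no oracle.

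The main tool is a linear program that matches moments of log-beliefs. Its coarse rounding error is charged only when the context switches.

## 1 Introduction

In a Markov decision process (MDP) the agent sees the state, and planning takes polynomial time. In a partially observable MDP (POMDP), finite-horizon planning is PSPACE-hard (Papadimitriou and Tsitsiklis, 1987). Without a horizon or a discount, no algorithm can even approximate the optimal value (Madani et al., 2003).

Latent MDPs (Kwon et al., 2021) lie between the two. The state is visible, but the dynamics depend on one of $M$ hidden contexts. Zhou, Wang and Du (2023) showed that long horizons are statistically almost free when the context is revealed after each episode. Their regret bound is logarithmic in the horizon $H$ and scales with the variance of the return. Their algorithms rely on optimistic planning oracles, and their context stays fixed throughout the episode.

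In many applications the context does change, though rarely: a machine develops a fault, or a disease enters a new stage. The general method for such problems is dynamic programming on a grid of beliefs, which needs $(H/\varepsilon)^{O(M)}$ points. We know of no better published bound even for one switch per episode.

The obstacle is weak evidence. If each observation moves the belief by $H^{-1/2}$, then $H$ observations move it by a constant. A much coarser grid either discards these moves or drowns them in rounding noise.

This leaves four questions. ① Can the horizon in $(H/\varepsilon)^{O(M)}$ be replaced by the number of switches? ② Does bounding that number make undiscounted planning decidable? ③ Does low variance make planning cheaper, as it makes learning cheaper? ④ Is the resulting dependence on switches necessary?

We answer all four affirmatively. The third answer requires a positivity condition and a sub-Gaussian notion of variance.

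### 1.1 Main contributions and technical novelties

• **Switches replace the horizon.** In time $(Mk\log H/\varepsilon)^{O(M)}$, times a fixed polynomial in the model size, we compete with the reward that any policy collects within $H$ steps and $k$ switches (Theorem 1). We then remove the horizon altogether (Theorem 2).

With a fixed context, Bayes' rule translates the log-belief. Switches make the update nonlinear. We restore the translation structure by letting the agent declare a coarse estimate of its log-belief, called an *anchor*, and evaluating only the switching terms at the anchor. Translations act linearly on moments, so we can write a small linear program for the moments of the log-belief. A Gaussian perturbation, carried from step to step, turns any feasible solution into a policy.

• **Variance-dependent planning.** Our planner has a multiplicative guarantee, so it can be applied to an exponential utility. The precision it needs is then governed by switches times variance, and neither has to be known in advance (Theorem 3).

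• **Learning without oracles.** A bonus implemented as random termination reduces learning with hindsight to ordinary approximate planning (Theorem 4).

• **A lower bound.** Repeated switches amplify a tiny gap in value to a constant one. This shows that the exponent of $k$ is optimal up to a constant factor (Theorem 6).

## 2 Related Works

**Planning in POMDPs.** Grid and covering methods are studied by Lovejoy (1991) and Hsu et al. (2007). Ong et al. (2010) separate the visible and hidden parts of the state, as we do. Hidden-mode MDPs (Choi et al., 2000) are a special case. Golowich et al. (2023) obtain quasi-polynomial time under observability, and Chen et al. (2024) treat separated LMDPs. Both assume a lower bound on the strength of the evidence. The difficulty of accumulating weak evidence with few memory states is known as the coin problem (Braverman et al., 2020).

**Unbounded horizons.** For a fixed context, value approximation is decidable (Raskin and Sankur, 2014; Chatterjee et al., 2025). Bordais and Raskin (2026) place it in EXPSPACE, and in PSPACE for unary probabilities. Fijalkow et al. (2026) prove decidability for posterior-deterministic POMDPs, where a known hidden state remains known. One unobserved random switch already violates that condition. Daviaud et al. (2018) give a related result without observations, for polynomially ambiguous probabilistic automata. Our horizon bound extends the pruning of unlikely contexts used by Bordais and Raskin to contexts that can reappear.

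**Learning.** Kwon et al. (2021) and Zhou et al. (2023) study LMDPs with hindsight, and Lee et al. (2023) study POMDPs with hindsight. These works assume planning oracles. Zhou et al. (2026) give horizon-independent regret for MDPs. Our learning proof uses trajectory-level Hellinger bounds, as do Wang et al. (2024).

**Techniques.** Moment relaxations of occupation measures are classical (Lasserre et al., 2008). Perturbing coefficients to make room for smoothing is an idea of Krylov (2000). Lemma 7 is the nonsubtractive dither theorem (Gray and Stockham, 1993). Lemma 8 is a pointwise version of a familiar moment comparison for Gaussian mixtures (Wu and Yang, 2020). Exponentially tilted beliefs come from risk-sensitive control (James et al., 1994). Our contribution is the anchored program and a rounding of it whose loss counts switches.

## 3 Problem Setup

**Notations.** We write $[M]=\{1,\dots,M\}$. Exponentials and inequalities of vectors are coordinatewise. The norm $\|\cdot\|$ is the maximum norm, and $[\![y]\!]$ is the unit point mass at $y$. All inputs are rational, and $|\mathcal M|$ is the bit size of a model. The degree of $\mathrm{poly}(\cdot)$ is an absolute constant.

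### 3.1 Latent MDPs with switching contexts

A model $\mathcal M$ has $S$ visible states, $A$ actions and contexts $[M]$. It starts at a fixed state $s_1$ with context $m_1\sim w$. At step $t$ the agent plays $a_t$ and earns $R(s_t,m_t,a_t)\in[0,1]$. Then
$$(s_{t+1},m_{t+1})\sim P(\cdot\mid s_t,m_t,a_t).$$
The kernel may have mass below one, and the missing mass ends the episode.

The agent sees only the history $h=(s_1,a_1,\dots,s_t)$. Any other observation must be recorded in the state. Policies may be randomized and history-dependent. We write $\pi(h)$ for the probability that $\pi$ plays the actions of $h$ when shown its states, and define $\pi(ha)$ likewise.

Let $\tau\le\infty$ be the number of steps and $G$ the total reward. Let $N$ be the number of *switches*, meaning indices $t<\tau$ with $m_{t+1}\ne m_t$.

An ordinary LMDP has $N=0$. A POMDP is obtained by taking the visible state to be the last observation. A finite horizon is modelled by adding the time to the state, and a discount factor $1-1/H$ by stopping with probability $1/H$.

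**Conditions on rewards.** As in Zhou et al. (2023), $G\le1$ almost surely under every policy. This covers reachability objectives. It also covers normalized discounted rewards, by paying only the reward of the final step.

### 3.2 Performance measure

Let $V^\pi=\mathbb E^\pi G$ and $V^\star=\sup_\pi V^\pi$. Let $G_{k,H}$ be the reward from steps $t\le H$ that are preceded by at most $k$ switches, and put
$$V^\star_{k,H}=\sup_\pi\mathbb E^\pi G_{k,H}.$$
If a policy has $\mathbb E^\pi N\le k$ and $\mathbb E^\pi\tau\le H$, Markov's inequality gives
$$V^\star_{k/\varepsilon,\,H/\varepsilon}\ge V^\pi-2\varepsilon. \tag{1}$$

A *certified policy* is a pair $(\hat\pi,\hat V)$ with $V^{\hat\pi}\ge\hat V$. Planning time is counted in bit operations. Our policies store $M$ real numbers. Executing one step uses Gaussian sampling and a number of real operations bounded by the planning time.

## 4 Variance for Switching LMDPs

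For a policy in a model with $\tau\le H$ almost surely, define
$$\mathcal V^\pi=\sup_{\lambda>0}\frac{2}{\lambda^2}\ln\mathbb E^\pi e^{-\lambda(G-V^\pi)},\qquad \kappa^\pi=1+\ln\mathbb E^\pi e^{N}.$$
The first is the lower-tail sub-Gaussian variance proxy, and satisfies $\mathrm{Var}^\pi(G)\le\mathcal V^\pi\le1/4$. The second is always at most $H$. It is at most $1+k$ if $N\le k$, and at most $1+2\rho H$ if each step switches with conditional probability at most $\rho$.

The product can be small even when switches are frequent. Suppose that rewards lie in $[0,1/H]$, the visible state is only an observation, and the context is redrawn from $w$ with probability $\rho$ at each step. Consider a policy that forgets the past every $b$ steps, where $1/\rho\le b\le H$. Azuma's inequality over blocks gives $\mathcal V^\pi=O(b/H)$. Hence $\kappa^\pi\mathcal V^\pi=O(\rho b)$, regardless of $H$.

A model is *$\delta$-positive* if, for all arguments,
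$$w_j\ge\delta,\qquad P(s',j\mid s,i,a)\ge\delta\sum_{j'}P(s',j'\mid s,i,a).$$
Among Theorems 1–4, only Theorem 3 assumes this, and $\delta$ enters through its logarithm.

## 5 Main Algorithms and Results

Throughout, $k\ge1$, $H\ge3$ and $\varepsilon,\sigma\in(0,1/2]$. Proofs are in Appendix B.

**Theorem 1.** For every model, a certified policy with $\hat V\ge V^\star_{k,H}-\varepsilon$ can be computed in time
$$\left(\frac{Mk\log H}{\varepsilon}\right)^{O(M)}\mathrm{poly}(|\mathcal M|).$$

By (1), it suffices that one near-optimal policy has few switches in expectation. Since $(\ln H)^m\le m!\,H$, finite-horizon planning is fixed-parameter tractable in $(M,k,1/\varepsilon)$. For discounted models with these parameters fixed, the time is polylogarithmic in the effective horizon.

**Theorem 2.** For every model, a certified policy with $\hat V\ge V^\star_{k,\infty}-\varepsilon$ can be computed in time $(k|\mathcal M|/\varepsilon)^{O(M)}$.

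For example, if contexts can only progress along a fixed order, then $N<M$ and $V^\star_{M,\infty}=V^\star$. The undiscounted value is then approximable, in fully polynomial time for fixed $M$. The visible dynamics may contain arbitrary cycles.

**Theorem 3.** Let the model be $\delta$-positive, with $\tau\le H$ almost surely. In time $(M\log(H/\delta)/\sigma)^{O(M)}\,\mathrm{poly}(|\mathcal M|,H)$, one can compute a certified policy such that, simultaneously for all $\pi$,
$$\hat V\ge V^\pi-5\sqrt{\sigma\kappa^\pi\mathcal V^\pi}-4\sigma .$$

Thus accuracy $\varepsilon$ needs only $1/\sigma=O((1+\kappa^{\pi^\star}\mathcal V^{\pi^\star})/\varepsilon^2)$, where $\pi^\star$ is any optimal policy.

For learning, consider $K$ episodes of exactly $H$ steps. The kernel is unknown and time-homogeneous, and each of its rows has at most $\Gamma$ nonzero entries. The learner knows $R$, $w$, $\Gamma$ and a number $k$ with $N\le k$ almost surely under every policy. The sequence of contexts is revealed after each episode. Let $\mathsf{Var}^\star$ be the largest variance of $G$ under a deterministic policy.

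**Theorem 4.** Given any $\bar{\mathcal V}\ge\mathsf{Var}^\star$, an algorithm that calls Theorem 1 once per episode, at accuracy $\varepsilon/3$, has expected regret
$$\widetilde O\big(\sqrt{\bar{\mathcal V}M\Gamma SAK}+M\Gamma SA\big)+\varepsilon K.$$

The first term has the form obtained by Zhou et al. (2023) for a fixed context. Unlike their algorithm, ours takes a variance bound as input. The choice $\bar{\mathcal V}=1$ is always valid.

**Algorithm framework.** All four theorems come from one result about products of nonnegative matrices.

A *system* consists of a matrix $T_o\in\mathbb Q_{\ge0}^{M\times M}$ for each $o=(s,a,s')$, cost vectors $g_{s,a}\in\mathbb Q_{\ge0}^M$, and a distribution $w$. It is $\delta$-positive if $w_j\ge\delta$ and $T_o(j,i)\ge\delta\sum_{j'}T_o(j',i)$. For a history with transitions $o_1,\dots,o_{t-1}$ and last state $s(h)$, set
$$b(h)=T_{o_{t-1}}\cdots T_{o_1}w,\qquad Z^\pi(T)=\sum_{h,a}\pi(ha)\,g_{s(h),a}^\top b(h).$$
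Define the inflated matrices
$$T_o^+(j,i)=e^{\eta+\sigma\mathbb 1[i\ne j]}\,T_o(j,i),$$
and let $b^+(h)$ be the corresponding products. Call $\pi$ *admissible* if $\sum_h\pi(h)\|b^+(h)\|_1<\infty$.

**Theorem 5.** Let $\sigma,\eta\in(0,1/2]$. Given a $\delta$-positive system with an admissible policy, one can compute $\hat\pi$ and $\hat Z$ such that
$$Z^{\hat\pi}(T)\le\hat Z\le e^\sigma Z^\pi(T^+)\quad\text{for every admissible }\pi.$$
The time is $(M\log(2/\eta\delta)/\sigma)^{O(M)}$ times a polynomial in the input size.

The error $\eta$ is paid at every step, but enters the running time only through its logarithm. The coarse error $\sigma$ is paid once overall and once per switch.

We now describe the algorithm. Put $r=\sigma/12$, decrease $\eta$ if necessary so that $\eta\le r$, and define
$$\gamma=\eta/3,\qquad L=\lceil\ln(1/\delta)\rceil+2,\qquad \mathcal B=[-L-1,L+1]^M,$$
$$v=\frac{r^2}{2\lceil\ln(8M/\gamma^2)\rceil},\qquad Q=\frac{2M(L+1)^2}{v},\qquad n=2\lceil8Q+\ln(3/\gamma)\rceil .$$
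Let $\phi$ be the density of $\mathcal N(0,vI_M)$.

### 5.1 Anchored belief updates

An *anchor* is a point $z\in r\mathbb Z^M\cap[-L,L]^M$. For each anchor and each $o$ with $T_o\ne0$, let
$$d_j=T_o(j,j)+e^{6r}\sum_{i\ne j}T_o(j,i)e^{z_i-z_j}>0 .$$
Choose a rational $W(z,o)$ within a factor two of $\|T_oe^z\|_1$. Then choose a rational vector $\ell(z,o)$ with
$$e^{2\gamma}d_j\le W(z,o)e^{\ell_j(z,o)}\le e^{3\gamma}d_j.$$

If $\|c-z\|\le3r$, then $e^{z_i-z_j+c_j}$ is within a factor $e^{6r}$ of $e^{c_i}$. Therefore
$$e^{2\gamma}\,T_oe^c\ \le\ W(z,o)\,e^{c+\ell(z,o)}\ \le\ T_o^+e^c . \tag{2}$$
So one translation and one scalar replace the matrix update throughout a neighbourhood of $z$.

By (2) and positivity, each coordinate of $e^{c+\ell(z,o)}$ lies between $\delta e^{-3r}/2$ and $2e^{\eta+\sigma+3r}$. Hence, for the same $c$,
$$c+\ell(z,o)\in[-L,L]^M. \tag{3}$$

### 5.2 The moment program

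Let $\Delta=r/n$. For $x\in\mathbb R^M$, define a random grid point by
$$Y(x)_j=\Delta\lfloor x_j/\Delta+U_{j1}+\dots+U_{jn}\rfloor,$$
where the $U_{ji}$ are independent and uniform on $[0,1]$. Then $\|Y(x)-x\|\le r$. Fix a rational $x_1$ with $e^{4r}w\le e^{x_1}\le e^{5r}w$.

The program has a variable $\mu(s,a,z,y)\ge0$ for each state $s$, action $a$, anchor $z$ and point $y\in\Delta\mathbb Z^M$ with $\|y-z\|\le2r$. These define measures
$$\mathsf{out}_s=\sum_{a,z,y}\mu(s,a,z,y)\,[\![y]\!],$$
$$\mathsf{in}_{s'}=\mathbb 1[s'=s_1]\,\mathrm{Law}(Y(x_1))+\sum_{s,a,z,y}W(z,o)\,\mu(s,a,z,y)\,[\![y+\ell(z,o)]\!].$$
Here $o=(s,a,s')$, and terms with $T_o=0$ are omitted. Both measures are supported in $\mathcal B$, by (3).

Choose rationals $\bar g(s,a,y)$ between $e^rg_{s,a}^\top e^y$ and $e^{2r}g_{s,a}^\top e^y$. The program is:

> Minimize $\sum\mu(s,a,z,y)\,\bar g(s,a,y)$, subject to $\mathsf{in}_s$ and $\mathsf{out}_s$ having the same moments of total degree $0,\dots,n$, for every $s$.

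Its optimal value is $\hat Z$.

### 5.3 The policy

Fix an optimal solution $\mu$. Below, each $\xi$ is a fresh sample from $\phi$ conditioned on $\|\xi\|\le r$.

**Algorithm 1.** Initialize the memory to $c=Y(x_1)+\xi$. In state $s$:

1. Draw $(a,z,y)$ with probability $\mu(s,a,z,y)\,\phi(c-y)/(\mathsf{out}_s*\phi)(c)$.
2. If $\|c-y\|>r$, reset $c\leftarrow y+\xi$.
3. Play $a$, observe $s'$, and set $c\leftarrow c+\ell(z,(s,a,s'))$.

After a transition with $T_o=0$, the policy acts arbitrarily. Otherwise the degree-zero constraint keeps the denominator in step 1 positive, and (3) keeps $c$ in $\mathcal B$.

## 6 Running Time Lower Bound

We first encode a hard instance as a very small advantage in one round of play. We then repeat the round with fresh contexts while the visible state keeps score. Each repetition uses at most one switch, and together they amplify the advantage.

**Theorem 6.** Assume the Exponential Time Hypothesis. There is $c>0$ such that, for every sufficiently large even $M$, no algorithm approximates $V^\star$ within $1/4$ in time $O(|\mathcal M|^{cM})$. This holds for models with $\tau\le H\le|\mathcal M|$ that are $1/(MH^3)$-positive and satisfy $\kappa^{\pi^\star}\mathrm{Var}^{\pi^\star}(G)\le1$.

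There are three consequences. ① Since $N\le H$, the power of $k$ in Theorem 1 cannot be $o(M)$, even for constant $\varepsilon$ and with an arbitrary extra factor $f(M)$. ② The same holds for the power of $1/\sigma$ in Theorem 3. ③ The ordinary variance cannot replace $\mathcal V^\pi$ in Theorem 3.

### 6.1 Hard instance construction

Start from $p$ Boolean variables and at most $p$ equations, each saying that exactly one of at most three variables equals one. Let $d=M/2$. Split the equations into $d$ balanced groups and read each group in base four. There are no carries, so we obtain an equivalent system
$$y_j(x):=\sum_{i=1}^p x_iv_{ij}=t_j\qquad(j\in[d]).$$
Its coefficients are nonnegative integers, with $t_j$ and $\sum_iv_{ij}$ at most $B:=4^{\lceil p/d\rceil}$.

**One round.** A context $(j,\pm)$ is drawn uniformly, and a visible flag is turned on. At step $i\in[p]$ the agent plays $x_i\in\{0,1\}$. A flag that is on stays on with the following probabilities. Once off, it stays off for the rest of the round.

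| Context | Step $0$ | Step $i\ge1$ |
|---|---|---|
| $(j,+)$ | $\exp(-2+t_j/B)$ | $\exp(-x_iv_{ij}/B)$ |
| $(j,-)$ | $\exp(-2+(\sum_iv_{ij}-t_j)/B)$ | $\exp(-(1-x_i)v_{ij}/B)$ |

**States and rewards.** Let $\zeta=e^{-2}/(2dB^2)$ and play $\lceil\zeta^{-3}\rceil$ rounds. The state records the time, the flag and the number of rounds that ended with the flag on. The only reward is a final payment of one if the fraction of such rounds is at most $e^{-2}+\zeta/2$.

## 7 Conclusion

Up to logarithmic factors, the horizon in the classical planning bound for POMDPs can be replaced by the number of hidden switches. The exponent of that number is optimal up to a constant factor under the Exponential Time Hypothesis.

Two questions remain open. We do not know whether the factor $(\log H)^{O(M)}$ is needed when the context switches. Also, our lower bound uses a large visible counter. It does not rule out fixed-parameter tractability in the total number of states, with no restriction on switches.

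## A Technical lemmas

**Lemma 7 (Dither).** For every polynomial $f$ of degree at most $n$ and all $x,\ell\in\mathbb R^M$,
$$\mathbb Ef(Y(x)+\ell)=\mathbb Ef(Y(x+\ell)).$$

*Proof.* It suffices to show that the moments of $Y(x)-x$ up to degree $n$ do not depend on $x$. By independence and scaling, take $M=\Delta=1$.

For $i\le n$, let $\psi_i(x)=\mathbb E\,Y(x)^i$. Averaging over one uniform variable and then differentiating gives a forward difference. So $\psi_i^{(n-1)}$ is locally absolutely continuous. Almost everywhere, $\psi_i^{(n)}(x)$ equals the $n$-th forward difference of $t^i$ at $t=\lfloor x\rfloor$, which is a constant. Hence $\psi_i$ is a polynomial.

By the binomial theorem, $\mathbb E(Y(x)-x)^i$ is a polynomial in $x$. It has period one, so it is constant. ∎

**Lemma 8 (Smoothing).** Let $\nu,\nu'$ be finite nonnegative measures on $\mathcal B$ with equal moments up to degree $n$. Then $(\nu*\phi)(c)\le e^\gamma(\nu'*\phi)(c)$ for every $c\in\mathcal B$.

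*Proof.* We have $\phi(c-y)\propto e^{-q}$, where $q=\|c-y\|_2^2/(2v)\in[0,Q]$. Let $m=n/2+1$. The Taylor polynomial of $e^{-q}$ of degree $m-1$ has error at most
$$Q^m/m!\le(eQ/m)^m\le e^{-m}\le(\gamma/3)e^{-Q}.$$
Its relative error is therefore at most $\gamma/3$. It has degree $n$ in $y$, so its integrals against $\nu$ and $\nu'$ agree. Finally, $(1+\gamma/3)/(1-\gamma/3)\le e^\gamma$. ∎

## B Skipped proofs

### B.1 Proof of Theorem 5

**Every admissible policy gives a feasible solution.** Consider histories all of whose matrices are nonzero. Set $x(s_1)=x_1$ and $\omega(s_1)=1$. Let $z(h)$ be an anchor within $r$ of $x(h)$. When $h'$ extends $h$ by $o$, put
$$x(h')=x(h)+\ell(z(h),o),\qquad\omega(h')=\omega(h)W(z(h),o).$$
The anchors exist by (3). Induction with the right side of (2) gives
$$\omega(h)e^{x(h)}\le e^{5r}b^+(h). \tag{4}$$
Define
$$\mu(s,a,z,y)=\sum_{h:\ s(h)=s,\ z(h)=z}\pi(ha)\,\omega(h)\,\mathbb P[Y(x(h))=y].$$
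This is finite by (4), admissibility and $x(h)\ge-L$. It vanishes unless $\|y-z\|\le2r$.

Let $f$ have degree at most $n$. Its integral against $\mathsf{out}_s$ is
$$\sum_{h:\ s(h)=s}\pi(h)\,\omega(h)\,\mathbb Ef(Y(x(h))).$$
Its integral against $\mathsf{in}_s$ is the same sum, by Lemma 7 applied to the last transition of each history. So $\mu$ is feasible. By (4) and $\|Y(x)-x\|\le r$, its objective is at most $e^{8r}Z^\pi(T^+)$. Hence $\hat Z\le e^\sigma Z^\pi(T^+)$.

**Algorithm 1 costs at most $\hat Z$.** Now let $\mu$ be the solution used by the algorithm. Define a measure $\rho_t(s,j,\cdot)$ on memories as follows. For each history $h$ that reaches $s$ at step $t$, feed the states of $h$ to the algorithm. Take the joint probability of playing the actions of $h$ and arriving with memory in a given set, multiply it by $b_j(h)$, and sum over $h$.

Then $\rho_{t+1}=\mathcal T\rho_t$. The positive linear operator $\mathcal T$ performs steps 1–3 and multiplies by $T_o$ in the context index. Consider the density
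$$F(s,j,c)=e^{c_j}(\mathsf{out}_s*\phi)(c)\,\mathbb 1[c\in\mathcal B].$$
We claim that
$$\rho_1+\mathcal TF\le F. \tag{5}$$

Applied to $F$, step 1 produces a density on $(s,a,z,y,j,c)$ that is at most
$$\mu(s,a,z,y)\,\phi(c-y)\,e^{c_j}. \tag{6}$$

For step 2, the Gaussian tail satisfies
$$\beta:=\int_{\|u\|>r}\phi(u)\,du\le2Me^{-r^2/(2v)}\le\gamma^2/4.$$
By Cauchy–Schwarz, the mass that is reset is at most $\mu(s,a,z,y)e^{y_j}e^v\sqrt\beta$. It is spread over $\|c-y\|\le r$ with density $\phi(c-y)/(1-\beta)$. On this set $e^{y_j}\le e^re^{c_j}$. Also $e^{r+v}/(1-\beta)\le2$ and $1+2\sqrt\beta\le e^\gamma$. So the density after step 2 is at most
$$e^\gamma\mu(s,a,z,y)\,\phi(c-y)\,e^{c_j}\,\mathbb 1[\|c-y\|\le r].$$

On its support $\|c-z\|\le3r$, so the left side of (2) applies. With $c'=c+\ell(z,o)$, we obtain
$$\mathcal TF(s',j,c')\le e^{-\gamma}e^{c'_j}\sum_{s,a,z,y}W(z,o)\,\mu(s,a,z,y)\,\phi(c'-y-\ell(z,o)).$$

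The initial memory satisfies $\|c-x_1\|\le2r$. Hence $w_j/(1-\beta)\le e^{-\gamma}e^{c_j}$ on its support, and
$$\rho_1(s_1,j,c)\le e^{-\gamma}e^{c_j}\,\mathbb E\,\phi(c-Y(x_1)).$$

Both $\rho_1$ and $\mathcal TF$ are supported in $\mathcal B$. Their sum at $(s,j,c)$ is at most $e^{-\gamma}e^{c_j}(\mathsf{in}_s*\phi)(c)$. Lemma 8 now proves (5).

By induction, (5) gives $\sum_{t\le t_0}\rho_t\le F$ for every $t_0$. Integrating the cost against (6) yields
$$Z^{\hat\pi}(T)\le e^{v/2}\sum\mu(s,a,z,y)\,g_{s,a}^\top e^y\le\hat Z.$$

**Running time.** There are at most $SA(2L/r+1)^M(4n+1)^M$ variables and $S(n+1)^M$ equations, where $n=O(ML^2\log(M/\eta)/\sigma^2)$. The law of $Y(x_1)$ is rational and is given by the formula for sums of uniform variables. Every coefficient can be computed with a number of bits polynomial in $n$ and the input size. Polynomial-time linear programming gives the stated bound. ∎

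### B.2 Proof of Theorem 1

Let $\theta=\varepsilon^2/40$ and $u=\theta^2/H$. Build a model $\mathcal M'$ by following each transition with three operations:

1. Redraw the new context uniformly with probability $u$.
2. Stop with probability $\theta/H$.
3. If the context now differs from the previous one, stop with probability $\theta/k$.

Also redraw the initial context with probability $u$. This model is $u/(2M)$-positive.

Let $\mathcal M^\circ$ be the same construction without redraws. In both models $\mathbb E\tau\le H/\theta$. So under any policy their trajectory laws are within $2\theta$ in total variation.

Using the kernel $P'$ and initial distribution of $\mathcal M'$, define
$$T_{(s,a,s')}(j,i)=(1-\varepsilon R(s,i,a))\,P'(s',j\mid s,i,a),$$
$$g_{s,a}(i)=(1-\varepsilon R(s,i,a))\,P'(\text{stop}\mid s,i,a).$$
Scaling columns preserves positivity. Let $C=\prod_{t\le\tau}(1-\varepsilon R_t)\in[0,1]$, where $R_t$ is the reward at step $t$. Expanding the matrix products over context paths gives
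$$Z^\pi(T)=\mathbb E'^{\pi}C,\qquad Z^\pi(T^+)=\mathbb E'^{\pi}\big[Ce^{\eta(\tau-1)+\sigma N}\big].$$

In $\mathcal M'$, the variables $N$ and $\tau-1$ are stochastically dominated by exponential variables of rates $\theta/k$ and $\theta/H$. Take $\sigma=\theta^2/k$ and $\eta=\theta^2/H$. Cauchy–Schwarz gives
$$\mathbb E'^\pi e^{\eta(\tau-1)+\sigma N}\le(1-2\theta)^{-1}.$$
By Hölder's inequality, the expectation stays finite with an extra factor $\tau$. So every policy is admissible.

Since $e^\sigma/(1-2\theta)\le1+4\theta$, Theorem 5 gives
$$\mathbb E'^{\hat\pi}C\le\hat Z\le\mathbb E'^\pi C+4\theta\quad\text{for all }\pi.$$
In $\mathcal M^\circ$ we have $G\le1$, and therefore $1-\varepsilon G\le C\le1-\varepsilon G+\varepsilon^2/2$. With $\hat V=(1-\hat Z-2\theta)/\varepsilon$, it follows that
$$\mathbb E^{\circ\hat\pi}G\ \ge\ \hat V\ \ge\ \mathbb E^{\circ\pi}G-\varepsilon/2-8\theta/\varepsilon.$$

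Extra stopping only removes reward, so $V^{\hat\pi}\ge\hat V$. Each reward counted in $G_{k,H}$ survives the extra stopping with probability at least $1-2\theta$. Thus $\mathbb E^{\circ\pi}G\ge\mathbb E^\pi G_{k,H}-2\theta$, and the total loss is below $\varepsilon$.

The running time follows from $1/\sigma=O(k/\varepsilon^4)$ and $\log(1/\eta\delta)=O(\log(MH/\varepsilon))$. ∎

### B.3 Proof of Theorem 2

**Lemma 9.** Suppose all transition probabilities are multiples of $1/D$, and $\mathbb E^\pi N\le q$ for every $\pi$, where $q\ge1$ and $D\ge2$. Then $V^\star_{\infty,H}\ge V^\star-4\varepsilon$ for an explicit $H$ with
$$\log H=O\big((S+Mq/\varepsilon)\log D\big).$$

*Proof.* It suffices to compare with each deterministic policy $\pi$. Let $T_o$ be the transition matrices of the model, so that $b(h)$ is the unnormalized belief. Let $\theta_t$ be the probability of a switch at step $t$, given the history. Then $\mathbb E\sum_t\theta_t\le q$.

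**Pruning.** Fix a threshold $\alpha\in(0,1)$. Maintain $\tilde b(h)\le b(h)$ by applying the same matrices and erasing every coordinate smaller than $\alpha\|b(h)\|_1$, initially and after each step. Put $u_t=\tilde b(h_t)/\|b(h_t)\|_1$, and let $u_t=0$ after termination. Since $G\le1$, the reward carried by $\tilde b$ is at least $V^\pi$ minus the expected total mass erased from $u$.

We distinguish three kinds of step:

- A step is *switching* if some context in the support of $u_t$ can switch. Then $\theta_t\ge\alpha/D$.
- It is *informative* if it is not switching, and two contexts in the support have different laws for the next state or termination.
- Otherwise it is *quiet*.

Before erasure, write $u_{t+1}=u'+u''$ for the diagonal and off-diagonal contributions. Given the history, $\mathbb Eu'\le u_t$ and $\mathbb E\|u''\|_1\le\theta_t$. Moreover, $u''=0$ unless the step is switching.

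The function $\Phi(u)=\sum_j\min(u_j,\alpha)$ is monotone, concave and subadditive. Erasure lowers it by exactly the erased mass. So the expected total erased mass is at most
$$M\alpha+M\,\mathbb E\sum_t\min(\theta_t,\alpha)\,\mathbb 1[\alpha\le D\theta_t].$$
For fixed $\theta$, the sum of $\min(\theta,\alpha)\mathbb 1[\alpha\le D\theta]$ over all powers of two $\alpha$ is at most $\theta(3+\log_2D)$.

Let $J=\lceil Mq(3+\log_2D)/\varepsilon\rceil$. By averaging, some $\alpha\in\{2^{-J-1},\dots,2^{-2J}\}$ erases mass at most $2\varepsilon$. Fix that threshold.

**Counting steps that are not quiet.** The expected number of switching steps is at most $qD/\alpha$.

Consider $\Psi(u)=\sum_{i<j}\sqrt{u_iu_j}\le M$. Erasure does not increase it. At a non-switching step, each term is multiplied in expectation by at most the Hellinger affinity of the two laws. For different laws, this affinity is at most $1-1/(2D^2)$. So an informative step lowers $\Psi$ in expectation by at least $\alpha/(2D^2)$, and a quiet step does not raise it. A switching step raises it by at most $M$.

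The expected number of non-quiet steps is therefore at most $5MqD^3/\alpha^2$. Stopping after $n_1=\lceil5MqD^32^{4J}/\varepsilon\rceil$ of them loses at most a further $\varepsilon$.

**Shortening quiet stretches.** Form a fully observed MDP. Its state consists of $s$, the normalized retained vector $p=\tilde b/\|\tilde b\|_1$, and the number of non-quiet steps so far. It stops when that number reaches $n_1$. It has two kinds of action:

- An ordinary action $a$ earns $\sum_ip_iR(s,i,a)$, moves to $s'$ with probability $\|T_{(s,a,s')}p\|_1$, and updates $p$.
- An erasure of a nonzero coordinate $j$ stops with probability $p_j$. Otherwise it removes that coordinate and renormalizes.

Quiet steps leave $p$ unchanged, and there are at most $M(n_1+1)$ erasures. So finitely many states are reachable. This MDP can imitate the pruned policy, so its value is at least $V^\pi-3\varepsilon$. Its value at every reachable state is at most one.

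A finite MDP with nonnegative rewards and finite values has an optimal stationary deterministic policy (Puterman, 1994, Chapter 7). Under that policy, during each quiet stretch, $s$ follows a Markov chain whose positive probabilities are at least $1/D$. Closed recurrent classes of this chain earn nothing, since values are finite. From any state, with probability at least $D^{-S}$, the stretch ends or enters such a class within $S$ steps.

The expected time until termination or entry into such a class is thus at most
$$H_0=(M+1)(n_1+1)(SD^S+1).$$
Truncating at $H=\lceil H_0/\varepsilon\rceil$ loses at most $\varepsilon$.

Finally, run this policy in the original model, treating erasures as bookkeeping. The true belief dominates the retained vector, so its true reward is at least as large. ∎

To prove Theorem 2, let $q=\lceil k/\varepsilon\rceil$ and stop the episode with probability $1/q$ at each switch. The new model has value at least $V^\star_{k,\infty}-\varepsilon$. Every policy in it has $\mathbb EN\le q$, and its common denominator satisfies $\log D=O(|\mathcal M|+\log q)$.

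By Lemma 9 and Markov's inequality, restricting to $H$ steps and $q/\varepsilon$ switches loses at most $5\varepsilon$. Apply Theorem 1 to the new model with these parameters. Removing the extra stopping can only help the resulting policy. The total loss is at most $7\varepsilon$, and $\log H$ is polynomial in $|\mathcal M|$, $k$ and $1/\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

### B.4 Proof of Theorem 3

Fix $\lambda>0$ and let $\eta=\sigma/H$. Define $T$ and $g$ as in B.2, with two changes. Use the original kernel, and replace $1-\varepsilon R$ by a rational between $e^{-\lambda R}$ and $e^{\eta-\lambda R}$.

Every policy is admissible because $\tau\le H$. Theorem 5 returns $\hat\pi_\lambda$ and $\hat Z_\lambda$ with
$$\mathbb E^{\hat\pi_\lambda}e^{-\lambda G}\le\hat Z_\lambda\le e^{3\sigma}\,\mathbb E^\pi e^{-\lambda G+\sigma N}\quad\text{for all }\pi.$$
Cauchy–Schwarz, followed by Jensen's inequality with $2\sigma\le1$, gives
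$$\mathbb E^\pi e^{-\lambda G+\sigma N}\le\exp\big(-\lambda V^\pi+\lambda^2\mathcal V^\pi+\sigma(\kappa^\pi-1)\big).$$
Applying Jensen's inequality to $\hat\pi_\lambda$ as well, we obtain
$$V^{\hat\pi_\lambda}\ \ge\ -\frac{\ln\hat Z_\lambda}{\lambda}\ \ge\ V^\pi-\lambda\mathcal V^\pi-\frac{3\sigma\kappa^\pi}{\lambda}. \tag{7}$$

Run this for every power of two $\lambda\in[\sigma,2H]$. Compute the middle term of (7) from below to accuracy $\sigma$, and return the best certificate with its policy. Since $\lambda\le2H$, each system has size polynomial in $|\mathcal M|$, $H$ and $\log(1/\sigma)$.

For a given $\pi$, put $\lambda_0=\min\{H,\sqrt{\sigma\kappa^\pi/\mathcal V^\pi}\}\ge\sigma$. Some tested value lies in $[\lambda_0,2\lambda_0]$. Since $\kappa^\pi\le H$, its loss in (7) is at most $5\sqrt{\sigma\kappa^\pi\mathcal V^\pi}+3\sigma$. ∎

### B.5 Proof of Theorem 4

**The algorithm.** Let
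$$\iota=\lceil\ln(2M\Gamma SAHK^2)\rceil,\qquad\lambda=\max\Big\{200,\Big\lceil\sqrt{\bar{\mathcal V}K/(M\Gamma SA)}\Big\rceil\Big\}.$$
For $x=(s,i,a)$, let $n(x)$ count earlier transitions from $x$, and let $\hat P(\cdot\mid x)$ be their empirical law. Put $\beta(x)=\min\{1,\lambda\Gamma\iota/n(x)\}$, with $\beta(x)=1$ when $n(x)=0$.

In the optimistic model, a step from $x$ ends the episode with a bonus of two with probability $\beta(x)$. Otherwise it follows $\hat P$. Empirical transitions are possible in the true model, so returns lie in $[0,3]$ and there are at most $k$ switches.

Add the time and a bonus state to this model, and divide its rewards by three. Theorem 1 gives a policy that is $\varepsilon$-optimal before this division. Play it, acting arbitrarily on histories that the optimistic model excludes.

**Good event.** The Chernoff bound gives $\mathbb P[|\sqrt{\hat p}-\sqrt p|>t]\le2e^{-nt^2}$ for an empirical frequency from $n$ samples. So with probability at least $1-1/K$, in every episode and for every visited $x$,
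$$\sum_{s',j}\Big(\sqrt{\hat P(s',j\mid x)}-\sqrt{P(s',j\mid x)}\Big)^2\le\Gamma\iota/n(x).$$

**Optimism.** Assume these bounds hold in the current episode, and fix a deterministic policy. Let $\hat p$ be its law over full trajectories in the optimistic model. Let $p$ be its law with the same bonuses and the true kernel. Let $\hat u$ and $u$ be the respective probabilities of a bonus, and put $D^2=\sum(\sqrt p-\sqrt{\hat p})^2$.

Telescope the Hellinger affinity over trajectory prefixes $f$, where $x(f)$ is the last triple of $f$. Together with Cauchy–Schwarz, this gives
$$D^2\le\frac1\lambda\sum_f\sqrt{p(f)\hat p(f)}\,\beta(x(f))\le\frac{\sqrt{u\hat u}}{\lambda}.$$
Also $(\sqrt u-\sqrt{\hat u})^2\le D^2$. Hence $\hat u\le4u$ and $D^2\le2u/\lambda$.

Let $X$ be the return including the bonus. Couple $p$ with the true model so that $X-G$ is zero without a bonus and lies in $[1,2]$ with one. Then
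$$V^\pi+u\le\mathbb E_pX\le V^\pi+2u,\qquad \sqrt{\mathrm{Var}_pX}\le\sqrt{\mathsf{Var}^\star}+2\sqrt u.$$
Write $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$ and integrate $X-\mathbb E_pX$. Since $\lambda\ge200$,
$$|\mathbb E_{\hat p}X-\mathbb E_pX|\le2D\sqrt{\mathrm{Var}_pX}+3D^2\le u+4\mathsf{Var}^\star/\lambda.$$
Consequently,
$$V^\pi-4\mathsf{Var}^\star/\lambda\le\mathbb E_{\hat p}X\le V^\pi+3u+4\mathsf{Var}^\star/\lambda.$$
These inequalities are preserved by mixtures, so they hold for randomized policies too.

**Regret decomposition.** The regret of the episode is at most $3u+8\mathsf{Var}^\star/\lambda+\varepsilon$, where $u$ belongs to the policy played. If $d(x)$ counts the visits in this episode, then, with $0/0=0$,
$$u\le\lambda\Gamma\iota\,\mathbb E\sum_x\min\{1,d(x)/n(x)\}.$$
For each $x$, these minima sum over episodes to at most $1+2\ln(KH)$, because $\min\{1,z\}\le2\ln(1+z)$. The expected regret is therefore
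$$O\big(\lambda M\Gamma SA\iota^2+\mathsf{Var}^\star K/\lambda\big)+\varepsilon K.$$
Substituting $\lambda$ proves the theorem. ∎

### B.6 Proof of Theorem 6

Under the Exponential Time Hypothesis, the equation systems of Section 6.1 cannot be decided in time $2^{c_0p}$, for some $c_0>0$. This follows from sparsification (Impagliazzo et al., 2001) and the linear-size reduction from 3-SAT to one-in-three satisfiability (Schaefer, 1978).

While the flag is on, the agent has only one possible observation sequence within a round. So, given the earlier rounds, its behaviour amounts to choosing $x\in\{0,1\}^p$ independently of the fresh context. For a given $x$, the round ends with the flag on with probability
$$\frac{e^{-2}}{d}\sum_{j=1}^d\cosh\frac{y_j(x)-t_j}{B}.$$
This equals $e^{-2}$ if $x$ is a solution. Otherwise it is at least $e^{-2}+\zeta$, because $\cosh z\ge1+z^2/2$.

Round each entry of the table to accuracy $\zeta/(10(p+1))$, and the reward threshold to accuracy $\zeta/10$. A margin of $3\zeta/10$ remains on each side. By the Azuma–Hoeffding inequality, $V^\star\ge1-e^{-\Omega(1/\zeta)}$ if a solution exists, and $V^\star\le e^{-\Omega(1/\zeta)}$ otherwise.

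Let $H=O(p\zeta^{-3})$ be the episode length. After each transition, redraw the context uniformly with probability $H^{-3}$. This makes the model $1/(MH^3)$-positive and changes values by at most $H^{-2}$.

For fixed $d$ and large $p$, the optimal value is now within $2H^{-2}$ of zero or one. Since $G\in\{0,1\}$ and $\kappa^{\pi^\star}\le H$, we have $\kappa^{\pi^\star}\mathrm{Var}^{\pi^\star}(G)\le1$.

The model has size $2^{O(p/d)}$ and can be built in that time. An algorithm running in time $O(|\mathcal M|^{cM})$ would decide the equation system in time $2^{O(cp+p/d)}$. This is impossible when $c$ is small enough and $d$ is large enough. ∎
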